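# Trapped by Label Noise: The Optimization Threshold of Wide ReLU Networks Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized networks trained from a small initialization stop interpolating noisy labels once the training set is large, and generalize well instead. This *optimization threshold* has been proved for a linear target when the inputs keep a margin from its zero set. The margin excludes Gaussian inputs, on which the effect is observed. We prove that the threshold exists without a margin, for Gaussian and other symmetric isotropic inputs in every fixed dimension $d\ge2$. For a polynomially small initialization, at any width and any positive noise level, gradient flow approaches a two-piece least squares predictor and stays close to it forever. With $n$ samples and noise variance $\tau^2$, its excess risk is asymptotically $\tau^2\chi^2_{2d}/n$. The known explanation, that only two alignment directions exist, does not carry over: for Gaussian data their expected number tends to $2(1+2\tau/\pi)^{d-1}$. We show instead that the label noise confines the neurons. At some random angular scale below $n^{-1/3}$, it creates an inward force that no neuron can cross.

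## 1 Introduction

A wide neural network can fit arbitrary labels, and much of the theory of training shows that it eventually does. Such guarantees are available in the kernel regime (Du et al., 2019) and, under regularity assumptions, in the mean-field regime (Chizat & Bach, 2018). They suggest that an unregularized network trained on noisy data must be stopped early if it is not to memorize the noise.

Boursier & Flammarion (2025b) found a different behavior at small initialization. Beyond a certain sample size, which they call the *optimization threshold*, a two-layer ReLU network trained on a noisy linear target does not interpolate, however wide it is. It converges to a spurious stationary point that is close to ordinary least squares.

Their convergence theorem assumes that the inputs keep an angular margin from the zero set of the target. Their simulations use Gaussian inputs, for which the question has remained open. The margin is central to the argument. It lets all aligned neurons of one sign share an activation pattern, so that training reduces to linear regression. Without it, training points lie within angle $O(1/n)$ of the kinks of the network. Their noisy labels pull neighboring neurons apart, and the signal, once fitted, no longer pulls them together. These forces are small, but they act for an unlimited time.

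**Contribution.** We study two questions.

> - **Q1.** For Gaussian inputs, does early alignment still have only two stationary directions?
> - **Q2.** If not, does a wide network still avoid fitting the noise for all time?

For **Q1**, we compute the limit of the expected number of these directions exactly (Proposition 4.1). It grows exponentially with the dimension at every positive noise level.

For **Q2**, the answer is yes (Theorem 4.5). Early alignment places all neurons in a cone whose aperture is controlled by the initialization scale (Lemma 4.2). We then examine the noise on a sequence of wider cones. On each of them it acts as a restoring force with probability bounded below, and well-separated scales use essentially disjoint data. Some scale therefore succeeds (Lemma 4.3), and gradient flow never leaves the corresponding cone (Lemma 4.4).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma(u)=\max\{u,0\}$. For the unit vector $\beta$ fixed below, $v^\parallel=\beta\cdot v$ and $v^\perp=v-v^\parallel\beta$. Constants $c,C$ and the symbols $O,o,\tilde O$ refer to $n\to\infty$, and $\tilde O$ hides powers of $\log n$. They depend only on $d$, the data distribution and the exponent $\varepsilon$ in Assumption 3.2. In particular, they are uniform in the width, the initialization and time.

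## 2 Related Work

**Early alignment.** At small initialization, neurons rotate toward a few directions before they grow (Maennel et al., 2018). Min et al. (2024) and Boursier & Flammarion (2025a) quantify this through a differential inequality for the alignment of a neuron. Yeom et al. (2026) integrate such an inequality to bound the aperture of the resulting cone in terms of the initialization scale. Our Phase 1 uses the same technique. Boursier & Flammarion (2025a) also ask how many alignment directions there are in general. Proposition 4.1 answers this in expectation for the Gaussian linear model.

**Training without interpolation.** Holzmüller & Steinwart (2022) and Boursier & Flammarion (2025a) give examples in which wide networks remain essentially linear because their kinks stay away from the data. The closest result to ours is that of Boursier & Flammarion (2025b). For linear targets, Tinaz et al. (2026) analyze a two-neuron network on Gaussian inputs, and Tsikouras et al. (2026) study the representation selected by SGD in wider networks. Montanari & Urbani (2025) predict that wide networks overfit on a long time scale when $n$ is proportional to $d$. We fix $d$ and follow the flow on one noisy sample for infinite time.

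## 3 Problem Formulation

### 3.1 Formulation

**Data model.** We observe $n$ independent pairs with $y_i=\beta\cdot x_i+\xi_i$, where $x_i\in\mathbb R^d$, $d\ge2$ and $\|\beta\|=1$.

**Assumption 3.1 (Data).** The input has a density $p$ with $p(x)=p(-x)$, $p(x)\le Ce^{-c\|x\|^2}$ and $\mathbb E[xx^\top]=I$. The density is continuous at almost every point of the hyperplane $\beta^\perp$, and $\int_{\beta^\perp}p>0$. The noise is independent of $x$, centered and sub-Gaussian, with variance $\tau^2>0$.

Here $\beta^\perp$ denotes the hyperplane orthogonal to $\beta$, with its Lebesgue measure. Examples are the standard Gaussian and the uniform distributions on a scaled ball or cube.

**Training.** The network, training loss and excess risk are

$$f(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad \hat L(f)=\frac1{2n}\sum_{i}(y_i-f(x_i))^2,\qquad \mathcal E(f)=\mathbb E_x(f(x)-\beta\cdot x)^2 .$$

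A *gradient flow* is a locally absolutely continuous path on $[0,\infty)$ satisfying, for almost every $t$,

$$\dot w_j=a_jD_j,\qquad \dot a_j=w_j\cdot D_j,\qquad D_j=\frac1n\sum_i (y_i-f(x_i))\,\eta_{ij}x_i, \tag{1}$$

with $\eta_{ij}\in\partial\sigma(w_j\cdot x_i)$. Solutions need not be unique. As in Boursier & Flammarion (2025a), we require that a weight $w_j$ that reaches $0$ stays there. Such a neuron is *dead*, and the others are *live*. If $\|w_j(0)\|=|a_j(0)|\neq0$, the neuron never dies and the requirement is vacuous.

**Assumption 3.2 (Initialization).** Fix $\varepsilon\in(0,1/24]$. For some $\varphi\in[n^{-1/2+\varepsilon},1]$ and $\alpha\le\varphi\, n^{-1/3-4\varepsilon}$, the initial weights satisfy

$$a_j\ne0,\qquad \|w_j\|\le|a_j|,\qquad 1+\frac{\beta\cdot w_j}{a_j}\ge\varphi^2,\qquad \sum_j a_j^2\le\alpha^2 .$$

For each sign, some neuron whose $a_j$ has that sign satisfies $\beta\cdot w_j/a_j>0$.

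Two standard schemes are covered. In both, $a_j=\pm\alpha/\sqrt m$ with independent uniform signs, and the last condition fails with probability at most $2(3/4)^m$.

- *Dominated.* The $w_j$ are uniform in the ball of radius $\alpha/(2\sqrt m)$. Then $\varphi^2=1/2$ works at **every width**.
- *Balanced.* The $w_j$ are uniform on the sphere of radius $\alpha/\sqrt m$. The condition involving $\varphi$ fails with probability at most $Cm\varphi^{d-1}$. This allows any $\alpha\le1/n$ and $m=o(n^{(d-1)(1/2-\varepsilon)})$.

### 3.2 Key definitions

The signs $s_j=\operatorname{sgn}a_j$ are preserved by the flow (Lemma B.3). We reflect the negative neurons and set

$$A_j=|a_j|,\qquad W_j=s_jw_j,\qquad h_j=W_j^\parallel,\qquad z_j=\frac{W_j^\perp}{h_j},\qquad \omega_j=\sqrt{\frac{A_j-h_j}{A_j+h_j}} .$$

Both $z_j$, which is used only when $h_j>0$, and $\omega_j$ measure misalignment with $\beta$. For $s\in\{+,-\}$, let

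$$b_s=\sum_{j:s_j=s}A_jW_j,\qquad B_s=b_s^\parallel,\qquad M=\sum_jA_j^2 .$$

The cone of aperture $\theta$, and the training points whose activation can vary within it, are

$$\mathcal K(\theta)=\{W:\|W^\perp\|\le\theta W^\parallel\},\qquad I(\theta)=\{i:|x_i^\parallel|\le\theta\|x_i^\perp\|\}.$$

We use three scales, listed in increasing order:

$$\delta=n^{-1/2+\varepsilon/2},\qquad \theta_0=n^{-1/3-3\varepsilon},\qquad \theta_*=n^{-1/3-\varepsilon}.$$

Note that $\delta\le n^{-\varepsilon/2}\theta_0$.

**Definition 3.3 (Two-piece least squares).** Let

$$\hat\Sigma_s=\frac1n\sum_{i:\,sx_i^\parallel>0}x_ix_i^\top,\qquad \hat\beta_s=\hat\Sigma_s^{-1}\frac1n\sum_{i:\,sx_i^\parallel>0}y_ix_i .$$

The predictor $\hat f$ equals $\hat\beta_s\cdot x$ on the half-space $sx^\parallel>0$.

**Definition 3.4 (Noise field).** For $z$ orthogonal to $\beta$, let

$$g_i(z)=\big(\mathbf 1[(\beta+z)\cdot x_i>0]-\mathbf 1[\beta\cdot x_i>0]\big)x_i,\qquad N(z)=\frac1n\sum_i\xi_i\,g_i(z).$$

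Finally, let $H=\int_{\beta^\perp}xx^\top p(x)\,dx$. By Assumption 3.1, its smallest eigenvalue $\mu$ on the hyperplane is positive.

## 4 Theoretical Analysis

We first count the alignment directions and then follow the flow through its phases. Throughout, $n$ is sufficiently large, and $\mathcal G$ is the concentration event of Lemma B.2, which has probability $1-O(n^{-\varepsilon/2})$. From Section 4.2 on, Assumptions 3.1 and 3.2 are in force. The proofs are in Appendix A.

### 4.1 The number of alignment directions

While the network output is negligible, a neuron at $w$ is driven by a vector in

$$\mathcal D(w)=\Big\{\frac1n\sum_i y_i\eta_ix_i:\ \eta_i\in\partial\sigma(w\cdot x_i)\Big\}.$$

A unit vector $w$ is *extremal* if $\mathcal D(w)$ contains a nonzero multiple of $w$ (Maennel et al., 2018; Boursier & Flammarion, 2025a). These are the stationary directions of early alignment. Under the margin assumption, there are two of them with high probability.

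**Proposition 4.1.** *Let $x\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,\tau^2)$. As $n\to\infty$, the expected number of extremal directions converges to*

$$2\,(1+2\tau/\pi)^{d-1}.$$

More data smooth each kink of the alignment objective, but they also bring the kinks closer together, and the two effects balance. We therefore track a cone of neurons and make no assumption that they share an activation pattern.

### 4.2 Alignment in phase 1

**Lemma 4.2.** *Let $T_1=2\log(1/(\varphi\theta_0))$ and $a_{\min}=\min_j|a_j(0)|$. On $\mathcal G$, at time $T_1$, every live neuron has $\omega_j\le2\theta_0$. Moreover, $M\le2n^{-2\varepsilon}$ and $B_\pm\ge a_{\min}^2/(2n^4)$.*

Thus the neurons enter a cone much narrower than $n^{-1/3}$ before the output grows.

### 4.3 A barrier made of noise

Inside a cone of aperture $\rho$, about $n\rho$ points can change activation. Their noise produces a force of order $\sqrt{\rho/n}$. Their signal, and the network output on them, produce a force of order $\rho^2$. The noise dominates below $\rho=n^{-1/3}$, the scale familiar from cube-root asymptotics (Kim & Pollard, 1990). At a given scale it need not point inward, but there are many scales to choose from.

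**Lemma 4.3.** *There is a constant $K$ such that the following holds with probability at least $1-\exp(-c\log n/\log\log n)$. For each sign $s$ there is $\rho_s\in[n^{-1/3-2\varepsilon},\theta_*]$ such that, with $\lambda_s=K(n\rho_s)^{-1/2}$ and $F_s=\mu\lambda_s\rho_s$,*

$$\sup_{\|z\|\le\rho_s}\|sN(z)+\lambda_sHz\|\le F_s/10 . \tag{2}$$

The two signs feel opposite noise forces, so their barriers occur at different scales. The effect resembles the trapping of a particle in a valley of a random potential (Sinai, 1982).

### 4.4 Fitting and trapping in phase 2

An inward noise force alone would not suffice, because neurons also interact through the residual. This interaction subtracts, approximately, the weighted average of their noise forces. The linear form of (2) handles it. The average of a linear field is its value at the mean position, and the least squares fit holds the mean position very near the axis of the cone.

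**Lemma 4.4.** *Suppose that $\mathcal G$ and (2) hold. For all $t\ge T_1$, we have $M\le9$ and $W_j\in\mathcal K(\rho_{s_j})$ for every $j$. For all $t\ge C\log(n/a_{\min})$, we also have $\|b_s-\hat\beta_s\|\le F_s/2$ for both signs.*

### 4.5 The optimization threshold

**Theorem 4.5.** *Under Assumption 3.1, there are $n_0,c,C$ such that for $n\ge n_0$ the following holds with probability at least $1-\exp(-c\log n/\log\log n)$ over the sample. For every width, every initialization satisfying Assumption 3.2, every gradient flow $(f_t)$, and every $t\ge T:=C\log(n/a_{\min})$,*

$$\mathbb E_x\big(f_t(x)-\hat f(x)\big)^2\le Cn^{-1-3\varepsilon},\qquad \Big|\hat L(f_t)-\frac1{2n}\sum_i\xi_i^2\Big|\le n^{-1/3}.$$

*Consequently, along any sequence of such networks, the training loss converges in probability to $\tau^2/2$, uniformly over $t\ge T$. Both $n\sup_{t\ge T}\mathcal E(f_t)$ and $n\inf_{t\ge T}\mathcal E(f_t)$ converge in distribution to $\tau^2\chi^2_{2d}$.*

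**No interpolation.** For $m\ge3n$ the minimum training loss is zero. Indeed, if $w$ is orthogonal to $x_i$ and to no other input, then for small $u>0$ the function

$$\sigma((w+ux_i)\cdot x)-2\sigma(w\cdot x)+\sigma((w-ux_i)\cdot x)$$

is nonzero at $x_i$ and vanishes at the other inputs. Gradient flow nevertheless fits a vanishing fraction of the noise, however long it runs.

**Efficiency.** For ordinary least squares, $n\mathcal E$ converges to $\tau^2\chi^2_d$. The network behaves like a correctly specified model with $2d$ parameters, whatever its width.

**Comparison with prior work.** Boursier & Flammarion (2025b) obtain the same two-piece predictor when a neighborhood of the zero set contains no inputs. Theorem 4.5 treats the complementary case, where the density there is positive. In return for the margin, their result has a threshold polynomial in $d$ and an initialization scale independent of $n$. Ours has neither.

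## 5 Conclusion

The optimization threshold does not require a gap in the data. In fixed dimension, early alignment places the neurons in a narrow cone, and with high probability the label noise closes a slightly wider one. An unregularized network of arbitrary width then retains a parametric risk for all time.

**Limitation and future direction.** The theorem is asymptotic. Our lower bound on the probability of a barrier at one scale deteriorates quickly with $d$, and only logarithmically many scales are available, so the resulting $n_0$ is very large. The true dependence on $d$ remains open. Proposition 4.1 concerns an expectation and gives no lower bound on the threshold. We also do not treat anisotropic inputs or nonlinear targets. Finally, the analysis is in continuous time, and discrete steps could revive neurons that gradient flow leaves at zero.

## A Proofs in Section 4

Differential inequalities hold for almost every time.

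### A.1 Proof of Proposition 4.1

The computation is of Kac–Rice type. The map $(x_i,\xi_i)\mapsto(-x_i,-\xi_i)$ preserves the law of the sample and exchanges $\mathcal D(w)$ with $\mathcal D(-w)$. It therefore suffices to count the $w$ for which $\mathcal D(w)$ contains a *positive* multiple of $w$, and to double the result.

**Reduction to faces.** Fix $J\subset[n]$ with $|J|=k\le d-1$, and let $E_J=\{v:v\cdot x_i=0\text{ for }i\in J\}$. The remaining inputs cut $E_J$ into relatively open cones. Almost surely, these cones partition $\mathbb R^d\setminus\{0\}$ as $J$ varies, and there are $O(n^d)$ of them. On such a cone $\mathcal C$,

$$\mathcal D(v)=D_{\mathcal C}+Z_J,\qquad D_{\mathcal C}=\frac1n\sum_{l\notin J}y_lx_l\mathbf 1[v\cdot x_l>0],\qquad Z_J=\frac1n\sum_{i\in J}[0,1]\,y_ix_i .$$

Since $Z_J$ is orthogonal to $E_J$, the cone contains at most one counted direction. It contains one exactly when $D_{\mathcal C}\in\mathcal C-Z_J$.

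Let $S_v=\frac1n\sum_{l\notin J}x_lx_l^\top\mathbf 1[v\cdot x_l>0]$. Given the inputs and $(\xi_i)_{i\in J}$, the vector $D_{\mathcal C}$ has law $\mathcal N(S_v\beta,\tau^2S_v/n)$. Call $v$ *regular* if $\|S_v-I/2\|\le1/4$. By Lemma B.1(b) with a large exponent, all cones are regular except with probability $O(n^{-d-1})$. Irregular cones thus contribute $o(1)$ to the expectation.

For fixed $v$, let $q_v$ be the above Gaussian density, multiplied by the indicator that $v$ is regular and averaged over $(x_l)_{l\notin J}$. The regular cones with $|J|=k$ contribute

$$\binom nk\,\mathbb E\int_{E_J}\int_{Z_J}q_v(v-\zeta)\,d\zeta\,dv .$$

Let $\Gamma$ be the Gram determinant of $x_J=(x_i)_{i\in J}$. The $k$-volume of $Z_J$ is $n^{-k}\sqrt\Gamma\prod_{i\in J}|y_i|$. For nonnegative $G$, the coarea formula gives

$$\mathbb E\int_{E_J}G(v,x_J)\,dv=\int_{\mathbb R^d}(2\pi\|v\|^2)^{-k/2}\,\mathbb E_v\big[\sqrt\Gamma\,G(v,x_J)\big]\,dv,$$

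where under $\mathbb E_v$ the inputs $x_J$ are independent standard Gaussians in the hyperplane orthogonal to $v$. The contribution is therefore

$$\binom nk n^{-k}\int_{\mathbb R^d}(2\pi\|v\|^2)^{-k/2}\,\mathbb E_v\Big[\Gamma\prod_{i\in J}|y_i|\;q_v(v-\zeta)\Big]dv, \tag{3}$$

with $\zeta$ uniform on $Z_J$.

**Passing to the limit.** Every moment of $U=\sqrt n(S_v\beta-\beta/2)$ is bounded uniformly in $v$ and $n$. For regular $v$, the Gaussian density at $u$ is at most $Cn^{d/2}e^{-cn\|u-S_v\beta\|^2}$. Hence

$$q_v(v-\zeta)\le Cn^{d/2}\,\frac{(1+\sqrt n\|\zeta\|)^{d+1}}{(1+\sqrt n\|v-\beta/2\|)^{d+1}} . \tag{4}$$

As $k<d$, the region $\|v\|\le1/4$ contributes $O(n^{-1/2})$ to (3).

On the remaining region, substitute $v=\beta/2+u/\sqrt n$. For fixed $u$, we have $S_v\to I/2$, $\sqrt n\zeta\to0$ and $y_i-\xi_i\to0$ for $i\in J$, all in probability. By Lyapunov's central limit theorem, $U$ converges to a Gaussian vector $U_\infty$ whose law does not depend on $u$. Thus $n^{-d/2}q_v(v-\zeta)$ converges to the density at $u$ of $U_\infty$ plus an independent $\mathcal N(0,\tau^2I/2)$ vector. This density integrates to one.

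We have $\mathbb E_v\Gamma=(d-1)!/(d-1-k)!$ and $\mathbb E|\xi|=\tau\sqrt{2/\pi}$. By (4) and dominated convergence, (3) tends to

$$\frac1{k!}\Big(\frac2\pi\Big)^{k/2}\frac{(d-1)!}{(d-1-k)!}\Big(\tau\sqrt{\frac2\pi}\Big)^k=\binom{d-1}k\Big(\frac{2\tau}\pi\Big)^k .$$

Summing over $k$ and doubling proves the claim. ∎

### A.2 Proof of Lemma 4.2

Let $\Omega(t)=4e^{-t/2}/\varphi$. We have $T_1\le2\log n$, $\Omega(T_1)=4\theta_0$ and $\alpha^2e^{T_1}\le n^{-2\varepsilon}$. Consider the maximal initial subinterval of $[0,T_1]$ on which

$$M\le2\alpha^2e^t,\qquad \omega_j\le\Omega\quad\text{for all live }j. \tag{5}$$

Both inequalities are strict at time $0$, since $\omega_j(0)\le\sqrt2/\varphi$.

Because $|f(x)|\le M\|x\|$, properties (G1) and (G3) give, for live $j$,

$$\|D_j-\beta/2\|\le\delta+M\log^2n=\tilde O(n^{-2\varepsilon}). \tag{6}$$

Hence $\dot M\le(1+\tilde O(n^{-2\varepsilon}))M$, and $M\le(1+o(1))\alpha^2e^t$.

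We next show that $(1+\Omega^2)\|D_j^\perp\|=\tilde O(n^{-\varepsilon/2})\,\Omega$.

- **Case 1: $\Omega\ge1/4$.** Then $1+\Omega^2\le17\Omega^2$. The claim follows from (6), since $\Omega\delta\le4n^{-\varepsilon/2}$ and $\Omega M\le8\alpha^2/(\varphi^2\theta_0)\le8n^{-1/3}$.
- **Case 2: $\Omega<1/4$.** By Lemma B.3, all $W_l$ lie in $\mathcal K(3\Omega)$, so $\|b_s^\perp\|\le3M\Omega$. Lemma B.4(a) and (G3) give $\|D_j^\perp\|\le2\delta+\tilde O(M\Omega)$. Now use $\delta\le n^{-\varepsilon/2}\Omega$ and $M\le2n^{-2\varepsilon}$.

Inequality (11) of Lemma B.3 now yields $\dot\omega_j\le-\omega_j/2+\tilde O(n^{-\varepsilon/2})\Omega$. Integrating,

$$\omega_j(t)\le(\sqrt2+o(1))\,e^{-t/2}/\varphi\le\Omega(t)/2 .$$

Both bounds in (5) have been strictly improved, so the subinterval is all of $[0,T_1]$. This proves the claims on $\omega_j$ and $M$.

For each sign, some neuron starts with $h_j>0$. It stays live, because $\dot h_j=A_jD_j^\parallel>0$ by (6). Also $|\dot A_j|\le A_j$, so $A_j(T_1)\ge a_{\min}n^{-2}$. At time $T_1$ every live neuron has $h_l\ge A_l/2$, which gives the bound on $B_\pm$. ∎

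### A.3 Proof of Lemma 4.3

Fix $s$. Let $r_k=\theta_*(\log n)^{-2k}$, and consider the indices $k\ge0$ with $r_{k+1}\ge n^{-1/3-2\varepsilon}$. There are at least $c\log n/\log\log n$ of them. The shells $J_k=I(r_k)\setminus I(r_{k+1})$ are disjoint. If $\|z\|\le r_k$, then $g_i(z)=0$ for $i\notin I(r_k)$.

**The response to a constant shift of the noise.** With oriented inner integrals,

$$\mathbb E\,g_1(z)=\int_{\beta^\perp}\int_{-z\cdot v}^0(u\beta+v)\,p(u\beta+v)\,du\,dv=Hz+o(\|z\|)\qquad(z\to0).$$

This follows by dominated convergence from the Gaussian envelope of $p$ and its continuity at almost every point of the hyperplane.

Apply Lemma B.1(b) with $v_i=x_i\mathbf 1[i\in I(r_k)]$. By (10), it gives

$$\mathbb E\sup_{\|z\|\le r_k}\Big\|\frac1n\sum_ig_i(z)-\mathbb Eg_1(z)\Big\|\le C\sqrt{r_k/n}.$$

By Markov's inequality, this supremum is at most $r_k/\log n$ for all $k$, except with probability $O(n^{-1/4})$. By (G2), the points of $I(r_{k+1})$ contribute $O(r_{k+1})=o(r_k)$. Therefore

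$$\sup_{\|z\|\le r_k}\Big\|\frac1n\sum_{i\in J_k}g_i(z)-Hz\Big\|=o(r_k),\qquad\text{uniformly in }k. \tag{7}$$

From now on we condition on inputs satisfying (G2) and (7). Both conditions involve only the inputs.

**The inner points are negligible.** As $z$ varies, the inputs have at most $(n+1)^d$ activation patterns. A sub-Gaussian tail bound, (G2) and a union bound show that, with probability $1-O(1/n)$, for all $k$,

$$\sup_z\Big\|\frac1n\sum_{i\in I(r_{k+1})}\xi_ig_i(z)\Big\|\le C\sqrt{\frac{r_{k+1}\log n}n}=o\Big(\sqrt{\frac{r_k}n}\Big). \tag{8}$$

**Each shell succeeds with constant probability.** Let $\lambda=K(nr_k)^{-1/2}$, with $K$ chosen below, and let $E_k$ be the event

$$\sup_{\|z\|\le r_k}\Big\|\frac1n\sum_{i\in J_k}(s\xi_i+\lambda)\,g_i(z)\Big\|\le\frac{\mu\lambda r_k}{20}.$$

We bound its probability by a change of measure. The function

$$\psi(\xi)=\frac{\operatorname{sgn}\xi-\mathbb E\operatorname{sgn}\xi}{\mathbb E|\xi|}$$

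is bounded, with $\mathbb E\psi=0$ and $\mathbb E[\xi\psi]=1$. Under $\mathbb Q$, let the variables $(\xi_i)_{i\in J_k}$ be independent, each with density $1-s\lambda\psi$ relative to its original law. For large $n$ this density lies in $[1/2,2]$ and $\lambda\le1$. Under $\mathbb Q$, the variables $s\xi_i+\lambda$ are then centered, with sub-Gaussian norm bounded independently of $K$ and $n$.

By Lemma B.1(a) and (G2), the supremum in $E_k$ has $\mathbb Q$-expectation at most $C_1\sqrt{r_k/n}$, where $C_1$ does not depend on $K$. Choose $K=40C_1/\mu$. Markov's inequality gives $\mathbb Q(E_k)\ge1/2$. By Cauchy–Schwarz and $|J_k|\le Cnr_k$,

$$\mathbb P(E_k)\ge\frac{\mathbb Q(E_k)^2}{\mathbb E(d\mathbb Q/d\mathbb P)^2}\ge\frac14\big(1+\lambda^2\mathbb E\psi^2\big)^{-|J_k|}\ge\frac14e^{-CK^2}.$$

**Combining the scales.** Given the inputs, the events $E_k$ are independent. One of them occurs except with probability $\exp(-c\log n/\log\log n)$. For that $k$, combining $E_k$ with (7) and (8) gives

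$$\sup_{\|z\|\le r_k}\|sN(z)+\lambda Hz\|\le(1/20+o(1))\,\mu\lambda r_k .$$

Set $\rho_s=r_k$ and take a union bound over the two signs. ∎

### A.4 Proof of Lemma 4.4

Let $T_*$ be the supremum of the times up to which, starting at $T_1$, we have $W_j\in\mathcal K(\rho_{s_j})$ for all $j$ and $B_\pm\le2$. Lemma 4.2 gives $T_*>T_1$. All estimates below concern times in $[T_1,T_*)$.

The conserved quantities $\Delta_j=A_j^2-\|W_j\|^2$ are nonnegative and sum to at most $\alpha^2$. Since $\|W_j\|^2\le2h_j^2\le2A_jh_j$, we have $M\le2(B_++B_-)+\alpha^2\le9$.

Fix a sign and drop it from the notation. Sums over $j$ now range over the live neurons of that sign. Put $e=b-\hat\beta$. We have $cn^{-2/3-\varepsilon}\le F\le Cn^{-2/3}$, so $\tilde O(\theta_*^2)=o(F)$. Lemma B.4(b) with $\theta=\theta_*$, together with (2), gives

$$D_j=-\hat\Sigma e-\lambda Hz_j+R_j,\qquad\|R_j\|\le(1/10+o(1))F . \tag{9}$$

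The neurons of the other sign enter only through $R_j$. By (G3), a cruder form is

$$D_j^\parallel=(1-B)/2+O(\delta),\qquad D_j^\perp=-b^\perp/2+O(\delta). \tag{9'}$$

**Step 1: growth.** Suppose that $B\le1/4$ and that all $\omega_j\le4\theta_0$. Lemma B.3 and (9′) give $D_j^\parallel\ge1/3$ and $\|D_j^\perp\|\le(1+o(1))\theta_0$. By (11),

$$\dot\omega_j\le-\omega_j/3+(1/2+o(1))\theta_0 .$$

Hence the bound $\omega_j\le2\theta_0$ persists as long as $B\le1/4$. During this time,

$$\dot B=\sum_j\Big[(A_j^2+h_j^2)D_j^\parallel+h_j^2\,z_j\cdot D_j^\perp\Big]\ge B/2 .$$

Unless $T_*$ comes first, $B$ therefore reaches $1/4$ at a time $S\le C\log(n/a_{\min})$. At that time $\|e\|=3/4+o(1)$.

**Step 2: convergence of the linear fit.** We have $\dot e=\sum_jP_jD_j$, where $P_j=A_j^2I+W_jW_j^\top$. The sum of the $P_j$ lies between $BI$ and $18I$. Moreover, $h_j^2\le A_jh_j\le A_j^2=h_j^2(1+\|z_j\|^2)+\Delta_j$, so

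$$\sum_j\big\|P_j-A_jh_j(I+\beta\beta^\top)\big\|=O(\theta_*+\alpha^2)=o(1).$$

It follows that $\|\sum_jP_jR_j\|\le(B/5+o(1))F$. Since $\sum_jA_jh_jz_j=b^\perp$, it also follows that

$$\sum_jP_j\lambda Hz_j=\lambda Hb^\perp+o(F)=o(\|e\|+F).$$

Here we used $\|b^\perp\|\le\|e\|+\delta$, $\lambda=o(1)$ and $\delta=o(\rho)$. By (9) and (G3),

$$\frac d{dt}\|e\|\le-(B/2-o(1))\|e\|+(B/5+o(1))F .$$

The right side is at most $-\|e\|/60$ whenever $B\ge1/5$ and $\|e\|\ge F/2$. Since $|B-1|\le\|e\|+\delta$, we conclude that $|B-1|\le3/4+o(1)$ for all $t\ge S$, and that

$$\|e(t)\|\le\max\{\exp(-(t-S)/60),\ F/2\}.$$

In particular, $\|e\|\le F/2$ from time $S'=S+60\log n$ onward.

**Step 3: the cone stays narrow on $[S,S']$.** Let $\gamma=\|e\|+F$. Then $\|D_j\|\le C\gamma$ by (9), and the integral of $\gamma$ over this interval is at most $C$ by Step 2. Let $\bar\omega=\max_j\omega_j$. As long as $\bar\omega\le1/4$, no neuron of this sign dies, and $\|z_j\|\le3\bar\omega$. By (11) and (9′),

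$$\dot\omega_j\le\|b^\perp\|+C\delta+C\gamma\bar\omega .$$

Also $\dot b^\perp=\sum_j[A_j^2D_j^\perp+W_j^\perp(W_j\cdot D_j)]$ and $\sum_jA_j^2\ge1/5$, so

$$\frac d{dt}\|b^\perp\|\le-\frac1{10}\|b^\perp\|+C\delta+C\gamma\bar\omega .$$

Thus $V=\bar\omega+10\|b^\perp\|$ satisfies $\dot V\le C\delta+C\gamma V$ and $V(S)\le C\theta_0$. Grönwall's inequality gives $V\le C(\theta_0+\delta\log n)\le C\theta_0$. The bound $\bar\omega\le1/4$ therefore persists, and $\|z_j\|\le C\theta_0\le\rho/2$ on $[S,S']$.

**Step 4: trapping.** Let $t\ge S'$, and suppose that a live neuron has $0.9\rho\le\|z_j\|\le\rho$. By (12), (9) and Step 2,

$$\begin{aligned}
\frac{h_j}{A_j}\frac d{dt}\|z_j\|
&\le-\lambda\mu\|z_j\|+\|\hat\Sigma\|\,\|e\|+\|R_j\|+\rho\|D_j\|\\
&\le\Big(-\frac9{10}+\frac14+\frac1{10}+o(1)\Big)F<0 .
\end{aligned}$$

Hence $\|z_j\|\le0.9\rho$ for as long as the neuron is live.

**Conclusion.** Apply the four steps to both signs. If $T_*$ were finite, continuity would give $B_\pm<2$ and $W_j\in\mathcal K(0.9\rho_{s_j})$ at time $T_*$. Live neurons would then lie in the interior of their cones $\mathcal K(\rho_{s_j})$, and dead neurons stay at $0$. The defining conditions would persist beyond $T_*$, a contradiction. Thus $T_*=\infty$, and Step 2 gives the final claim. ∎

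### A.5 Proof of Theorem 4.5

Work on the intersection of $\mathcal G$ with the event of Lemma 4.3. This event depends only on the sample. Let $t\ge T$. By Lemma 4.4, (13) and (G3),

$$|f_t(x)-\hat f(x)|\le\begin{cases}Cn^{-2/3}\|x\|&\text{if }|x^\parallel|>\theta_*\|x^\perp\|,\\ C\theta_*\|x\|&\text{otherwise.}\end{cases}$$

Using (10), we obtain $\mathbb E_x(f_t-\hat f)^2\le C(n^{-4/3}+\theta_*^3)\le Cn^{-1-3\varepsilon}$.

The same bounds give $|f_t(x)-\beta\cdot x|\le C\theta_*\|x\|$. By (G1), the training loss is then $\frac1{2n}\sum_i\xi_i^2+\tilde O(\theta_*)$. This proves the second inequality, and the law of large numbers gives the limit $\tau^2/2$.

By symmetry, $\mathbb E[xx^\top\mathbf 1[sx^\parallel>0]]=I/2$. Therefore

$$\mathcal E(\hat f)=\tfrac12\big(\|\hat\beta_+-\beta\|^2+\|\hat\beta_--\beta\|^2\big).$$

By the central limit theorem, the two vectors $\sqrt n(\hat\beta_\pm-\beta)$ converge jointly to independent $\mathcal N(0,2\tau^2I)$ vectors. Hence $n\mathcal E(\hat f)$ converges in distribution to $\tau^2\chi^2_{2d}$. The triangle inequality gives

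$$\sup_{t\ge T}\Big|\sqrt{n\mathcal E(f_t)}-\sqrt{n\mathcal E(\hat f)}\Big|\le Cn^{-3\varepsilon/2},$$

which completes the proof. ∎

## B Technical Lemmata and Known Results

The Gaussian envelope of $p$ implies that, for each fixed $k\ge0$ and all $\theta\in(0,1]$,

$$\mathbb E\big[\|x\|^k\,\mathbf 1[|x^\parallel|\le\theta\|x^\perp\|]\big]\le C_k\theta . \tag{10}$$

**Lemma B.1 (Maximal inequalities for half-spaces).** *Let the vectors $v_i$ have a fixed finite dimension.*

*(a) If $x_i,v_i$ are deterministic and the $\zeta_i$ are independent, centered and have sub-Gaussian norm at most $L$, then*

$$\mathbb E\sup_w\Big\|\sum_i\zeta_iv_i\mathbf 1[w\cdot x_i>0]\Big\|\le CL\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$

*(b) If the pairs $(x_i,v_i)$ are i.i.d. and $q\ge2$, then*

$$\mathbb E\sup_w\Big\|\frac1n\sum_iv_i\mathbf 1[w\cdot x_i>0]-\mathbb E\,v_1\mathbf 1[w\cdot x_1>0]\Big\|^q\le C_qn^{-q/2}\,\mathbb E\|v_1\|^q .$$

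These are the standard entropy bounds for VC classes, applied to each coordinate (van der Vaart & Wellner, 1996, Corollary 2.2.8 and Theorems 2.6.7 and 2.14.1).

**Lemma B.2 (The event $\mathcal G$).** *With probability $1-O(n^{-\varepsilon/2})$, the following hold.*

- **(G1)** *Any $d$ inputs are linearly independent, and $\|x_i\|,|\xi_i|\le\log n$ for all $i$.*
- **(G2)** *For all $\theta\in[n^{-1/2},1]$, we have $\sum_{i\in I(\theta)}(1+\|x_i\|^2)\le Cn\theta$.*
- **(G3)** *We have $\|\hat\Sigma_\pm-I/2\|\le\delta$ and $\|\hat\beta_\pm-\beta\|\le\delta$. Moreover, $\|D-\beta/2\|\le\delta$ for all $w\ne0$ and $D\in\mathcal D(w)$.*

*Proof.* Property (G1) follows from the existence of a density and the tail bounds. For (G2), apply (10) and Chebyshev's inequality at dyadic values of $\theta$, and use monotonicity in $\theta$. The failure probabilities sum to $O(n^{-1/2})$.

For $w\ne0$, symmetry gives $\mathbb E[xx^\top\mathbf 1[w\cdot x>0]]=I/2$ and $\mathbb E[yx\mathbf 1[w\cdot x>0]]=\beta/2$. By Lemma B.1(b) and Markov's inequality, the empirical versions deviate by at most $\delta/10$, uniformly in $w$, with the required probability. At most $d-1$ inputs satisfy $w\cdot x_i=0$, and they contribute $\tilde O(1/n)$. This gives (G3). ∎

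**Lemma B.3 (Neuron dynamics).** *Along a gradient flow, $A_j^2-\|W_j\|^2$ and $s_j$ are constant. Whenever $\omega_j$ is finite,*

$$\dot\omega_j\le-\omega_jD_j^\parallel+\tfrac12(1+\omega_j^2)\|D_j^\perp\|. \tag{11}$$

*Whenever $h_j>0$,*

$$\dot z_j=\frac{A_j}{h_j}\big(D_j^\perp-z_jD_j^\parallel\big). \tag{12}$$

*If $\omega_j<1$, then $h_j>0$ and $\|z_j\|\le2\omega_j/(1-\omega_j^2)$.*

*Proof.* The conservation law (Du et al., 2018) follows directly from (1). It gives $\|w_j\|\le|a_j|$, so $|\dot a_j|\le|a_j|\|D_j\|$ and $a_j$ never vanishes. Dropping the index, we have $\dot W=AD$ and $\dot A=W\cdot D$, which yields (12).

Let $u=h/A=(1-\omega^2)/(1+\omega^2)$. Then $\|W^\perp\|\le A\sqrt{1-u^2}$, which gives the bound on $\|z\|$. Furthermore,

$$\dot u=(1-u^2)D^\parallel-\frac uA\,W^\perp\cdot D^\perp\ge(1-u^2)D^\parallel-\sqrt{1-u^2}\,\|D^\perp\| .$$

Since $\omega^2=(1-u)/(1+u)$, we get

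$$\frac d{dt}\omega^2\le-2\omega^2D^\parallel+\omega(1+\omega^2)\|D^\perp\| .$$

The same computation bounds $|\frac d{dt}\omega^2|$ locally by a multiple of $\omega$. So $\omega$ is locally Lipschitz, and (11) follows. ∎

**Lemma B.4 (The gradient inside a cone).** *On $\mathcal G$, suppose that all $W_l$ lie in $\mathcal K(\theta)$ for some $\theta\in[n^{-1/2},1]$. For every live neuron $j$ with $s_j=s$:*

*(a)* $\ \frac1n\sum_if(x_i)\eta_{ij}x_i=\hat\Sigma_sb_s+\tilde O(M\theta^2)$.

*(b)* $\ D_j=\hat\Sigma_s(\hat\beta_s-b_s)+sN(z_j)+\tilde O((1+M)\theta^2)$.

*Proof.* Write $f(x)=\sum_lA_l(W_l\cdot x)\mathbf 1[s_lW_l\cdot x>0]$. If $|x^\parallel|>\theta\|x^\perp\|$, then $W_l\cdot x$ has the sign of $x^\parallel$ for every live $l$. Otherwise $|W_l\cdot x|\le2\theta h_l\|x\|$. Hence

$$\begin{cases}f(x)=b_{\operatorname{sgn}x^\parallel}\cdot x&\text{if }|x^\parallel|>\theta\|x^\perp\|,\\ |f(x)|,\ |b_\pm\cdot x|\le2M\theta\|x\|&\text{otherwise.}\end{cases} \tag{13}$$

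For $i\notin I(\theta)$ we also have $\eta_{ij}=\mathbf 1[sx_i^\parallel>0]$, so these points contribute equally to the sum in (a) and to $\hat\Sigma_sb_s$. The remaining $O(n\theta)$ points contribute $\tilde O(M\theta/n)$ each. This proves (a).

The same argument gives $\frac1n\sum_i(\beta\cdot x_i)\eta_{ij}x_i=\hat\Sigma_s\beta+\tilde O(\theta^2)$. Finally, $(\eta_{ij}-\mathbf 1[sx_i^\parallel>0])x_i=sg_i(z_j)$ for all but $O(1)$ indices, namely those with $x_i$ orthogonal to $W_j$ or to $\beta$. Therefore

$$\frac1n\sum_i\xi_i\eta_{ij}x_i=\hat\Sigma_s(\hat\beta_s-\beta)+sN(z_j)+\tilde O(1/n).$$

Adding the last two expansions and subtracting (a) proves (b). ∎
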